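# Efficient Online Learning with Arbitrary Covariate Shift

Claude

*Autonomous unpublished manuscript*

Kalai and Kanade (2021) proved that every reliably learnable class is PQ-learnable, that is, efficiently learnable under arbitrary covariate shift by a classifier that may abstain. We obtain a stronger conclusion from a weaker hypothesis. Our algorithm, *Pad-and-Screen*, classifies adversarial test points one at a time, with no test sample in advance and no test labels. It needs only a learner that is allowed to reject an entire test distribution (a TDS learner), and it runs this learner only on the actual training distribution. Thus TDS, PQ and online PQ learning are equivalent for every family of training distributions. The earlier reduction from PQ to TDS learning, due to Klivans et al. (2026), alters the training distribution. Given proper reliable learners for a class of VC dimension $d$, our algorithm makes at most $4d$ errors, whatever the horizon. Finally, on general domains no online guarantee is possible if the adversary sees all the training data in advance, even at VC dimension two. The same construction shows that finite VC dimension does not suffice for sequential prediction with adaptive injections.

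## 1 Introduction

Suppose a binary function $f\in C$ must be learned from examples distributed according to $P$ and then evaluated on points that need not resemble $P$. Goldwasser et al. (2020) showed that this is possible if the classifier may *reject* points, in a model they called PQ-learning. The main theorem of Kalai and Kanade (2021) achieves it in polynomial time given a reliable learner. Klivans et al. (2026) showed that a TDS learner also suffices. Both reductions require:

(a) test points drawn independently from a single distribution $Q$;

(b) a sample from $Q$, supplied before the first prediction;

(c) an oracle that works on training distributions other than $P$, such as truncations of $P$.

We remove all three requirements (Theorem 1). Removing (a) and (b) shows that reliable learning suffices against an adaptive stream of test points. Removing (c) shows that PQ and TDS learning are equivalent even for a single training distribution, such as a Gaussian (Theorem 2). The reduction also tolerates noisy training labels. With noiseless labels and proper reliable learners, the number of errors is $O(\mathrm{VC}(C))$, which is optimal (Theorem 3).

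We then ask how much the adversary may know. If examples are bit strings, it may know all of the learner's data and coins in advance. This gives a polynomial-time algorithm in the injection model of Goel et al. (2023), which has no clean training set at all. On general domains, we construct a class of VC dimension at most two on which no learner in that model improves appreciably on coin flipping (Theorem 4).

### 1.1 Online PQ-learning

In each round the learner commits to a selective classifier $h_t:X\to\{0,1,\bot\}$, which is applied to a point $x_t$ chosen by an adversary. The learner then sees $x_t$, but never its label. It should rarely output a wrong label, and *every* $h_t$ should reject only a small fraction of $P$. An ordinary input is therefore likely to receive an answer at any time, whatever the adversary has submitted before.

### 1.2 TDS learning

In testable learning with distribution shift (Klivans et al., 2024a), the learner examines a test sample and either returns an accurate classifier or gives up. It is obliged to return a classifier only when $Q=P$. It may give up because of a few unusual points, and it need not say which points those were.

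### 1.3 The Pad-and-Screen Algorithm

We first train a classifier $c$. From the TDS learner we build a *detector*, which reads a list of $n$ points. It usually stays quiet on a random list from $P$, and usually raises an alarm on any list containing many errors of $c$.

The algorithm maintains a partial list. Its potential is the probability of an alarm when the list is completed at random from $P$. A test point is accepted, and appended to the list, only if this barely raises the potential. This is *screening*. The potential stays small, so few accepted points can be errors.

Screening alone may reject most of $P$. The change in potential has mean zero under $P$, but it could be moderately positive on nine tenths of $P$ and very negative on the rest. In that case, however, sampling from $P$ quickly finds a point that *lowers* the potential, and we append it. This is *padding*. The potential is nonnegative, so padding cannot go on for long, and when it stops, screening rejects little of $P$.

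### 1.4 Related work

The closest results are the two reductions above. That of Klivans et al. (2026) boosts by branching programs and calls the TDS learner on truncations of $P$ (their Remark 9), so it does not apply to a learner designed for a Gaussian. PQ learners for specific distributions have been obtained by filtering with polynomials (Goel et al., 2024; Chandrasekaran et al., 2026). Stavropoulos (2026) gives reductions between agnostic TDS learning and identity testing that preserve the training distribution.

In the injection model, Goel et al. (2023) handle all VC classes when $P$ is known, and classes of VC dimension one when it is not. Edelman and Goel (2026) treat further structured classes. For unknown $P$, Yu and Blanchard (2026) and Blanchard et al. (2026) handle all VC classes against *oblivious* adversaries, but assume finite "reduction dimension" against adaptive ones. Theorem 4 shows that some additional assumption is necessary. These algorithms use labels from the stream and combinatorial statistics of the class, rather than an efficient learner. The $O(d\log T)$ mistake bound of Blanchard et al. for known $P$ is incomparable to Theorem 3, which uses labeled training examples and no stream labels.

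Several of our tools have precedents. Hybrid arguments turn refuters into weak learners in Vadhan (2017), Kothari and Livni (2018) and Klivans et al. (2026). Random completions are used in online learning by Rakhlin et al. (2012). Steering a conditional expectation by choosing among samples is a technique from tampering attacks (e.g., Etesami et al., 2020). Theorem 3 borrows Kalai and Kanade's slicing by predicted label, and Theorem 4 uses the replicated secret sharing of Ito et al. (1987).

## 2 Preliminaries and Background

For a selective classifier $h$ and a classifier $f$, let
$$\mathrm{err}_P(h;f)=\Pr_{x\sim P}[h(x)=1-f(x)],\qquad \mathrm{rej}_P(h)=\Pr_{x\sim P}[h(x)=\bot].$$
For $z\in X^n$, let $U_z$ be the uniform distribution on its entries, and abbreviate $\mathrm{err}_{U_z}$ to $\mathrm{err}_z$.

Training examples come from an oracle $\mathsf{EX}(D)$, where $D$ is a distribution on $X\times\{0,1\}$ with marginal $P$. Write $\mathrm{err}_D(g)=\Pr_{(x,y)\sim D}[g(x)\ne y]$. The noise rate of the target $f$ is $\nu=\mathrm{err}_D(f)$. "Learnable over $\mathcal P$" means that a single algorithm works for all $P\in\mathcal P$ and $f\in C$ when $\nu=0$.

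Algorithms are measurable and have worst-case time bounds, which also cover evaluation of their hypotheses. Polynomial dependence on the size of examples and concepts is suppressed.

### 2.1 PQ and Reliable Learning

**Definition 1 (PQ learning).** $C$ is PQ-learnable over $\mathcal P$ if, for every $Q$, an algorithm with access to $\mathsf{EX}(D)$ and unlabeled examples from $Q$ outputs $h$ such that, with probability at least $1-\delta$, $\mathrm{err}_Q(h;f)\le\epsilon$ and $\mathrm{rej}_P(h)\le\eta$. It must run in time $\mathrm{poly}(1/\epsilon,1/\eta,1/\delta)$.

A *positive reliable learner* (Kalai et al., 2012) receives examples from any distribution on $X\times\{0,1\}$ and runs in time $\mathrm{poly}(1/\epsilon,1/\delta)$. With probability at least $1-\delta$, its hypothesis has false positive rate at most $\epsilon$, and false negative rate at most $\epsilon$ above that of any member of $C$ with false positive rate zero. A *negative* reliable learner exchanges the two labels. $C$ is *reliably learnable* if it has both.

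**Fact 1 (Kalai and Kanade, 2021, Theorems 1 and 2).** A class containing both constant functions is reliably learnable if and only if it is PQ-learnable over all distributions.

We assume that $C$ contains the constants whenever we discuss reliable learning.

### 2.2 TDS and Online PQ Learning

**Definition 2 (TDS learning).** Let $L$ have access to $\mathsf{EX}(D)$ and unlabeled examples from $Q$, and let it either reject or output a classifier $g$. It is an *$\alpha$-TDS learner for $(D,f)$ with factor $\psi\ge0$* if:

- when $Q=P$, it rejects with probability at most $1/20$;
- for every $Q$, the probability that it outputs a $g$ with $\mathrm{err}_Q(g;f)>\psi\nu+\alpha$ is at most $1/20$.

TDS-learnability over $\mathcal P$ requires such a learner for every $\alpha$, with running time $\mathrm{poly}(1/\alpha)$.

The usual agnostic TDS guarantee is $\psi\lambda+\alpha$, where $\lambda$ is the least sum of training and test errors in $C$. It implies Definition 2 for every $f\in C$, since $\lambda\le\nu$ when test points are labeled by $f$.

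**Definition 3 (Online PQ learning).** In round $t=1,\dots,T$, the learner chooses $h_t$ using $\mathsf{EX}(D)$ and $x_1,\dots,x_{t-1}$. Simultaneously, the adversary chooses $x_t$, knowing $D$, $f$ and everything from earlier rounds, including the learner's examples and coins. An *error* is a round with $h_t(x_t)=1-f(x_t)$.

$C$ is online PQ-learnable over $\mathcal P$ if there is $T_0=\mathrm{poly}(1/\epsilon,1/\eta)$ such that for all $T\ge T_0$ and all adversaries, with probability at least $1-\delta$, the learner makes at most $\epsilon T$ errors and $\mathrm{rej}_P(h_t)\le\eta$ for all $t$. It must run in time $\mathrm{poly}(T,1/\epsilon,1/\eta,\log(1/\delta))$.

## 3 Equivalence Results

Theorem 1 converts a TDS learner into an online PQ learner, and Theorem 2 closes the cycle of implications. Throughout, $\epsilon,\eta,\delta\in(0,1)$.

Fix a classifier $c$. An *$(n,k)$-detector for $c$* is a randomized procedure $A:X^n\to\{0,1\}$, which may call $\mathsf{EX}(D)$, with two properties:

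- **Quiet:** $\Pr[A(z)=1]\le1/4$ when $z\sim P^n$.
- **Sensitive:** $\Pr[A(z)=1]\ge3/4$ for every $z$ with more than $k$ entries on which $c\ne f$.

We call the coins and training examples of one run its *seed*. For a list $w$ of length at most $n$, define
$$\Phi(w)=\Pr_{u\sim P^{n-|w|},\ \text{seed}}[A(wu)=1].$$
For $|w|<n$, let $\Delta_w(x)=\Phi(wx)-\Phi(w)$. By definition,
$$\mathbb E_{x\sim P}[\Delta_w(x)]=0.\tag{1}$$

The algorithm uses the parameters
$$n=\Big\lceil\frac{42T}{\eta}\Big\rceil,\qquad \theta=\frac1{8T},\qquad \gamma=\frac{\theta\eta}{8},$$
$$J=\Big\lceil\frac{\ln(8n/\delta)}{\gamma}\Big\rceil,\qquad \beta=\frac{\delta}{8nJ},\qquad R=\Big\lceil\frac{2\ln(2/\beta)}{\gamma^2}\Big\rceil.$$

To *draw an estimator*, draw $R$ independent pairs, each consisting of a seed and a list from $P^n$. Let $\hat\Phi(v)$ be the average output of $A$ on these pairs after overwriting the first $|v|$ entries of each list by $v$. Set $\hat\Delta(x)=\hat\Phi(wx)-\hat\Phi(w)$. Once drawn, this is a deterministic function of $x$. For fixed $w$ and $x$, Hoeffding's inequality gives
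$$\Pr\big[|\hat\Delta(x)-\Delta_w(x)|>\gamma\big]\le2e^{-R\gamma^2/2}\le\beta.\tag{2}$$

> **Algorithm 1: Pad-and-Screen.** Inputs: $T,\eta,\delta$, the oracle $\mathsf{EX}(D)$, a classifier $c$ and a detector $A$.
>
> Start with $w$ empty. In round $t=1,\dots,T$:
>
> 1. **Pad.** Draw a fresh estimator and $J$ fresh candidates from $P$. If some candidate $x$ has $\hat\Delta(x)\le-2\gamma$, append the first such candidate to $w$ and repeat this step.
> 2. **Screen.** Draw a fresh estimator. Define $h_t(x)=c(x)$ if $\hat\Delta(x)\le2\theta$, and $h_t(x)=\bot$ otherwise.
> 3. Receive $x_t$. If $h_t(x_t)\ne\bot$, append $x_t$ to $w$.
>
> If $|w|$ ever reaches $n$, abort and reject all further points.

**Lemma 1.** *Suppose $A$ is an $(n,k)$-detector for $c$. Against any adversary, with probability at least $1-\delta$, Algorithm 1 makes at most $k$ errors and $\mathrm{rej}_P(h_t)\le\eta$ for every $t$. It uses $\mathrm{poly}(T,1/\eta,\log(1/\delta))$ calls to $A$ and other operations.*

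The list is longer than the test stream only by a factor $O(1/\eta)$. It therefore suffices for the detector to notice a $\Theta(\epsilon\eta)$ fraction of errors. We derive the main theorem from this observation and then return to the lemma.

**Theorem 1.** *Let $\alpha=\epsilon\eta/258$. Let $L$ be an $\alpha$-TDS learner for $(D,f)$ with factor $\psi$ that runs in time $\tau$ and draws at most $m$ test examples. For every $T\ge m^2+\alpha^{-2}$, there is an online learner which, against any adversary and with probability at least $1-\delta$, has $\mathrm{rej}_P(h_t)\le\eta$ for all $t$ and makes at most*
$$\Big(\epsilon+\frac{43(3\psi+2)\,\nu}{\eta}\Big)T$$
*errors. It runs in time $\tau\cdot\mathrm{poly}(T,1/\eta,\log(1/\delta))$, does not need to know $\nu$, and calls $L$ only with training distribution $D$.*

*Proof.* We first find $c$. Run $L$ with $Q=P$ independently $\lceil\log_{10}(4/\delta)\rceil$ times. With probability at least $1-\delta/4$, some run outputs $g$ with $\mathrm{err}_P(g;f)\le\psi\nu+\alpha$, and hence $\mathrm{err}_D(g)\le(\psi+1)\nu+\alpha$. Estimate $\mathrm{err}_D$ of every output to within $\alpha/2$, with total failure probability $\delta/4$, and let $c$ have the least estimate. With probability at least $1-\delta/2$,
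$$\mathrm{err}_P(c;f)\le\mathrm{err}_D(c)+\nu\le(\psi+2)\nu+2\alpha.\tag{3}$$
Fix such a $c$.

On input $z$, the detector runs $L$ with $Q=\frac12U_z+\frac12P$, and outputs 1 if $L$ rejects. If $L$ returns $g$, the detector draws $z'\sim P^n$ and outputs 1 exactly when
$$\mathrm{err}_z(g;c)>\mathrm{err}_{z'}(g;c)+\alpha.$$
Note that $n\ge42(m^2+\alpha^{-2})\ge84m/\alpha$.

*The detector is quiet.* Let $z\sim P^n$. For each of the $m$ possible test queries, choose in advance a mixture component and a uniform position in $z$. Two positions coincide with probability at most $m^2/(2n)\le1/84$. Condition on these choices, with the positions distinct. The test examples of $L$ are now independent draws from $P$, so $L$ rejects with probability at most $1/20$.

Obtain $\tilde z$ from $z$ by redrawing the $m$ chosen positions. Then $\tilde z$, $z'$ and the output of $L$ are independent, and $|\mathrm{err}_z(g;c)-\mathrm{err}_{\tilde z}(g;c)|\le m/n\le\alpha/2$. By Hoeffding's inequality, $\mathrm{err}_{\tilde z}(g;c)-\mathrm{err}_{z'}(g;c)$ exceeds $\alpha/2$ with probability at most $e^{-n\alpha^2/8}\le e^{-5}$. The three probabilities sum to less than $1/4$.

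*The detector is sensitive.* Fix any $z$. With probability at least $1-1/20-e^{-2n\alpha^2}\ge3/4$, either $L$ rejects or its output satisfies both
$$\mathrm{err}_z(g;f)+\mathrm{err}_P(g;f)\le2(\psi\nu+\alpha)\quad\text{and}\quad\mathrm{err}_{z'}(g;c)\le\mathrm{err}_P(g;c)+\alpha.$$
On this event, an output of 0 implies
$$\begin{aligned}
\mathrm{err}_z(c;f)&\le\mathrm{err}_z(g;f)+\mathrm{err}_z(g;c)\\
&\le\mathrm{err}_z(g;f)+\mathrm{err}_P(g;c)+2\alpha\\
&\le\mathrm{err}_z(g;f)+\mathrm{err}_P(g;f)+\mathrm{err}_P(c;f)+2\alpha\\
&\le(3\psi+2)\nu+6\alpha,
\end{aligned}$$
where the last line uses (3).

We therefore have an $(n,k)$-detector with $k=((3\psi+2)\nu+6\alpha)n$. Apply Lemma 1 with failure probability $\delta/2$, and use $n\le43T/\eta$. ∎

*Proof of Lemma 1.* Step 1 is executed at most $n+T\le2n$ times, which gives the resource bound. Consider three bad events.

- **Some estimate used at a candidate or at a test point is off by more than $\gamma$.** Each estimator is drawn independently of the current list and of the points where it is used. This includes $x_t$, which is chosen without seeing the randomness of round $t$. By (2), the probability is at most $(2nJ+T)\beta\le3\delta/8$.
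- **In some execution of Step 1, the set $\{x:\Delta_w(x)\le-3\gamma\}$ has $P$-mass above $\gamma$ but contains no candidate.** The probability is at most $2ne^{-\gamma J}\le\delta/4$.
- **Some estimator in Step 2 is off by more than $\gamma$ on a set of $P$-mass above $\eta/2$.** By (2) and Markov's inequality, the probability is at most $2T\beta/\eta\le\delta/8$.

These sum to less than $\delta$. Assume that none of the events occurs.

We first bound the potential and the length of the list. Initially $\Phi\le1/4$. Each padding point lowers $\Phi$ by at least $\gamma$, and each accepted test point raises it by at most $2\theta+\gamma\le3\theta$. So at any time, if $p$ padding points have been appended,
$$0\le\Phi(w)\le\tfrac14+3\theta T-p\gamma=\tfrac58-p\gamma.\tag{4}$$
Thus $p\le40T/\eta$ and $|w|\le41T/\eta<n$, and the algorithm does not abort.

Next we bound the errors. Every error appends a point with $c\ne f$. After more than $k$ errors, every completion of $w$ would make $A$ output 1 with probability at least $3/4$. Then $\Phi(w)\ge3/4$, contradicting (4).

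Finally we bound the rejection rate. When Step 1 ends, every candidate in its last execution has $\hat\Delta>-2\gamma$, and so $\Delta_w>-3\gamma$. Hence $\Pr_P[\Delta_w\le-3\gamma]\le\gamma$. Using (1) and $\Delta_w\ge-1$,
$$\mathbb E_P[\max(\Delta_w,0)]=\mathbb E_P[\max(-\Delta_w,0)]\le3\gamma+\gamma.$$
Markov's inequality gives $\Pr_P[\Delta_w\ge\theta]\le4\gamma/\theta=\eta/2$. A point rejected by $h_t$ either has $\Delta_w>2\theta-\gamma\ge\theta$ or has an inaccurate estimate. Each of these sets has $P$-mass at most $\eta/2$. ∎

**Theorem 2.** *For every class $C$ and every family $\mathcal P$ of distributions, TDS-learnability, PQ-learnability and online PQ-learnability over $\mathcal P$ are equivalent. When $\mathcal P$ contains all distributions, each is equivalent to reliable learnability.*

*Proof.* Theorem 1 with $\nu=0$ shows that TDS learning implies online PQ learning.

Given an online learner, feed it $T$ independent points from $Q$. Let $\xi_t$ indicate an error in round $t$, and let $e_t=\mathrm{err}_Q(h_t;f)$. Conditional on the past and on $h_t$,
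$$\mathbb E[\exp(-\xi_t)]=1-(1-1/\mathrm e)\,e_t\le\exp(-e_t/2).$$
Thus $\exp\big(\sum_t(e_t/2-\xi_t)\big)$ has mean at most 1. With probability at least $1-\delta$, therefore, $\sum_te_t\le2\sum_t\xi_t+2\ln(1/\delta)$.

Let $h$ reject $x$ if at least half of the $h_t$ do, and otherwise output their most common label. If $h$ errs at $x$, then at least $T/4$ of the $h_t$ do. So with probability at least $1-2\delta$, the online guarantee holds and
$$\mathrm{rej}_P(h)\le2\eta,\qquad\mathrm{err}_Q(h;f)\le\frac8T\Big(\sum_t\xi_t+\ln\frac1\delta\Big).\tag{5}$$
Taking $T\ge\max\{T_0,\epsilon^{-1}\ln(1/\delta)\}$ and rescaling the parameters gives a PQ learner.

That PQ learning implies TDS learning is known (Klivans et al., 2024a). Run the PQ learner with $\epsilon=\eta=\alpha/8$, and estimate $\mathrm{rej}_Q(h)$ to within $\alpha/8$, each with failure probability $1/40$. Reject if the estimate exceeds $\alpha/4$. Otherwise output $h$ with $\bot$ replaced by 0. When both steps succeed, this accepts if $Q=P$, and any output has error at most $\alpha/2$.

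The last assertion follows from Fact 1. ∎

With noisy training labels, Theorem 1 and (5) give PQ error $O(\epsilon+(\psi+1)\nu/\eta)$. Since the overhead is polynomial, the reduction also transfers superpolynomial TDS algorithms, such as those of Klivans et al. (2024b) for intersections of halfspaces, under their original assumptions on $P$ and $f$.

When the reliable learners are proper, a sharper detector removes the dependence of the error bound on $T$.

**Theorem 3.** *Suppose $C$ has positive and negative reliable learners whose hypotheses lie in a class $H$ of VC dimension $d$, and let $\nu=0$. For every $T$, there is an online learner running in time $\mathrm{poly}(T,1/\eta,\log(1/\delta))$ which, for every $P$ and every adversary, with probability at least $1-\delta$, makes at most $4d$ errors and has $\mathrm{rej}_P(h_t)\le\eta$ for all $t$.*

*Proof.* On noiseless data, a reliable learner is a PAC learner. By repetition and validation, find $c$ with $\mathrm{err}_P(c;f)\le1/(8n)$, with failure probability $\delta/2$. By Lemma 1, it suffices to give an $(n,4d)$-detector for $c$.

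On input $z$, draw $2n^2-n$ training examples. For each $b\in\{0,1\}$, form a dataset from the training examples labeled $b$, together with the entries of $z$ where $c=b$, labeled $1-b$. Skip empty datasets. On the uniform distribution over the dataset, run the positive reliable learner if $b=0$ and the negative one if $b=1$, with accuracy $1/(4n^2)$ and failure probability $1/4$. Call the result $g_b$. Output 1 if, for some $b$:

- $g_b$ is correct on all training examples labeled $b$; and
- $g_b=1-b$ on more than $2d$ entries of $z$ where $c=b$.

Suppose $c\ne f$ on more than $4d$ entries. For some $b$, more than $2d$ entries have $c=b$ and $f=1-b$, while $f$ is correct on all training examples. The accuracy parameter is smaller than the weight of one example, so a successful run of the reliable learner meets both conditions. Thus the detector is sensitive.

Now let $z\sim P^n$. With probability at least $7/8$, $c=f$ on $z$. Pool $z$ with the training examples. If $c=f$ on $z$ and the output is 1, then for some $b$ and $g\in H$, the set of pooled entries with $f=b$ and $g=1-b$ has size above $2d$ and lies entirely in $z$. Given the pool, $z$ is a uniformly random $n$-subset of its $2n^2$ entries. By Sauer's lemma, such a set exists with probability at most
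$$2(2n^2+1)^d(2n)^{-(2d+1)}\le1/n.$$
Since $1/8+1/n<1/4$, the detector is quiet. ∎

The order $d$ cannot be improved. Let $P$ be uniform on $[0,1]$, and let $C$ contain the indicators of all sets of size at most $d$. Draw $x_1,\dots,x_d$ from $P$, and let $f$ indicate a uniformly random subset of them. Almost surely every training label is 0, so $h_t$, $x_t$ and the fair bit $f(x_t)$ are independent. The expected number of errors is at least $(1-\eta-\delta)d/2$.

By (5), Theorem 3 also gives a PQ learner that uses only $O((d+\log(1/\delta))/\epsilon)$ test examples, for any $\eta$. We have not optimized the number of training examples, which is a large polynomial.

## 4 Separation Results

Definition 3 hides from the adversary only the examples and coins that the learner has not used in earlier rounds. We show that even this secrecy is unnecessary on bit strings, and that it is necessary in general.

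Both results bear on the *injection model* of Goel et al. (2023). There, $P$ and $f\in C$ are fixed and unknown, and the learner has no training oracle. In each round the adversary, knowing the past, either injects a point of its choice or lets a fresh *clean* point be drawn from $P$. The learner is not told which happened. It predicts or abstains, and then sees the label. Its *loss* is the number of errors plus the number of abstentions on clean points.

### 4.1 Algorithms for Bit Strings

**Corollary 1.** *Let $C$ be TDS-learnable over $\mathcal P$, with $X=\{0,1\}^\ell$. There is $T_0=\mathrm{poly}(\ell,1/\epsilon,1/\eta)$ for which the following holds. From $\mathrm{poly}(\ell,1/\epsilon,1/\eta,\log(1/\delta))$ training examples and coins, one can build an efficient deterministic online classifier. With probability at least $1-\delta$, simultaneously for all test sequences and all $t$, it has $\mathrm{rej}_P(h_t)\le\eta$ and makes at most $\epsilon(t+T_0)$ errors in the first $t$ rounds.*

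*Proof.* Apply Theorem 1 with horizon $T_0=\lceil m^2+\alpha^{-2}\rceil$ and failure probability $\delta2^{-\ell T_0}$. Draw all examples and coins in advance, onto a tape of polynomial length. By a union bound, with probability at least $1-\delta$ the tape works for all $2^{\ell T_0}$ sequences of length $T_0$. Restart with the same tape every $T_0$ rounds. ∎

**Corollary 2.** *If $C$ is reliably learnable on $\{0,1\}^\ell$, then a polynomial-time learner in the injection model has expected loss $O(\epsilon N)$ over any horizon $N\ge\mathrm{poly}(\ell,1/\epsilon)$.*

*Proof.* Assume that $1/\epsilon$ and $\epsilon N$ are integers, since rounding affects only constants. Use $1/\epsilon$ epochs of equal length, and abstain throughout the first. For each later epoch, apply Corollary 1 to the uniform distribution on all earlier labeled points, with parameters $\epsilon$, $\eta=\epsilon^2$ and $\delta=\epsilon^2/2$. Theorem 2 permits this. With probability at least $1-\epsilon/2$, all these applications succeed, and there are at most $\epsilon N+T_0$ errors.

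Each $h_t$ is described by a tape and at most $T_0$ points, hence by $s=\mathrm{poly}(\ell,1/\epsilon)$ bits, independently of $N$. The clean points form a prefix of an i.i.d. sequence from $P$. Except with probability $2^sNe^{-2\epsilon^3N}\le\epsilon/2$, the following holds for every such description $h$ and every $\epsilon N\le j\le N$: $\mathrm{rej}_P(h)$ exceeds the rejection rate on the first $j$ points of that sequence by at most $\epsilon$.

Suppose both good events hold. Each $h_t$ after the first epoch rejects at most $\epsilon^2N$ of the points preceding its epoch. If at least $\epsilon N$ of those points are clean, then $\mathrm{rej}_P(h_t)\le2\epsilon$. The epochs for which this condition fails contain at most $2\epsilon N$ clean points in total.

Rounds with $\mathrm{rej}_P(h_t)\le2\epsilon$ contribute at most $2\epsilon N$ clean abstentions in expectation. Failure of the good events contributes at most $\epsilon N$ to the expected loss. The total is at most $6\epsilon N+T_0$. ∎

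### 4.2 Impossibility on General Domains

**Theorem 4.** *There is a class $C$ of VC dimension at most 2, on a standard Borel space, with the following property. For every randomized learner in the injection model and all $n_0\ge0$ and $T\ge1$, there are a finitely supported $P$, a fixed target $f\in C$, and an adaptive adversary that leaves the first $n_0$ rounds clean and forces expected loss at least $T/2-1/4$ in the next $T$ rounds.*

Random guessing has expected loss $T/2$. Classes of VC dimension one admit sublinear loss (Goel et al., 2023), so the dimension cannot be lowered.

The theorem also rules out online PQ learning on general domains when the adversary sees the whole training set first. Take the $n_0$ clean rounds as that set. A learner meeting the guarantee of Definition 3 would have expected loss at most $(\epsilon+\eta+\delta)T$, which is impossible when $\epsilon+\eta+\delta<1/4$.

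In the construction, the unseen points in the support of $P$ share a random string that is absent from all points seen so far. The adversary forges a new point by using this string as a one-time pad to encrypt its earlier forgeries. On arrival, the forgery looks exactly like a clean point. Any later forgery decrypts it, however, so two positive points determine the earlier ones, which keeps the VC dimension small. Appendix A gives the proof.

## A Proof from Section 4

*Proof of Theorem 4.* For each $N=n_0+T$ we construct a class on a space $X_N$. The final class is their union on the disjoint union of the spaces, with each concept extended by zero. A shattered set lies inside one concept, and hence inside one $X_N$, so it suffices to treat each $N$ separately.

**The space.** Let $K=N^3$. Let $G=\{0,1\}^{\mathbb N}$, with bitwise addition $\oplus$ and the uniform product measure.

A *script* is a sequence $u=((i_1,b_1),\dots,(i_t,b_t))$ with $1\le t\le N$, distinct indices $i_s\in[K]$, bits $b_s$, and $b_t=1$. Write $i(u)=i_t$ and $Z(u)=\{i_1,\dots,i_{t-1}\}$. Let $V$ be the set of scripts, and write $u\prec v$ if $u$ is a proper prefix of $v$. Let $E$ be the set of unordered pairs of incomparable scripts, and designate one member of each pair as its first.

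A point of $X_N$ is a triple $(i,\rho,\sigma)$. Here $i\in[K]$, the table $\rho$ assigns a string in $G$ to each $Z\subseteq[K]\setminus\{i\}$, and the table $\sigma$ assigns a string in $G$ to each $e\in E$. Fix a Borel injection $\mathrm{code}$ from finite lists of points, including the empty list, into $G\setminus\{0\}$. Such a map is obtained by writing a nonzero header and then interleaving the finitely many strings.

**The concepts.** A *key* $\omega$ consists of strings $r_Z\in G$ for $Z\subseteq[K]$, and strings $a_{w,e}\in G$ for $w\in[K]\sqcup V$ and $e\in E$. Call it *good* if the strings $a_{w,e}$ have pairwise distinct restrictions to the even positions. A uniformly random key is almost surely good.

Number the $S$ strings of $\omega$ from $0$ to $S-1$. Define $M(\omega)\in G$ by placing bit $j$ of string $\kappa$ at position $2(Sj+\kappa)+1$, with zeros elsewhere. Then $M$ is injective and $M(\omega)$ vanishes at even positions. Moreover, bit $j$ of $M(\omega)$ depends only on bits of the key at positions below $j$.

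For each $w\in[K]\sqcup V$, set $\sigma_w(e)=a_{w,e}$, with one exception: if $e=\{u,v\}$ with $u$ first, set $\sigma_v(e)=a_{u,e}\oplus M(\omega)$.

The *clean points* are
$$p_i=\big(i,\ (r_Z)_{Z\not\ni i},\ \sigma_i\big),\qquad i\in[K].$$
The *forged points* $q_u=(i(u),\rho_u,\sigma_u)$ are defined by induction on the length of $u$. Let $\Lambda_u$ list the points $q_v$ with $v\prec u$, in order. For $Z\not\ni i(u)$, set
$$\rho_u(Z)=\begin{cases}r_Z\oplus\mathrm{code}(\Lambda_u)&\text{if }Z=Z(u),\\ r_Z&\text{otherwise.}\end{cases}$$

Let $f_\omega$ be the indicator of $\{q_u:u\in V\}$, and let $P_\omega$ be uniform on the clean points. Since codes are nonzero, every clean point has label 0. The class is $\{f_\omega:\omega\text{ good}\}$.

**The VC dimension is at most 2.** For a good key and distinct scripts $u,v$, we have two facts.

(i) The string $\sigma_u(e)\oplus\sigma_v(e)$ vanishes at all even positions if and only if $e=\{u,v\}$, in which case it equals $M(\omega)$. Indeed, for any other $e$, the even positions come from two different strings $a_{w,e}$.

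(ii) If $u\prec v$, then $\rho_u$ and $\rho_v$ differ at exactly one coordinate where both are defined, and their sum there is $\mathrm{code}(\Lambda_u)$. Indeed, $Z(u)$ contains neither $i(u)$ nor $i(v)$, whereas $Z(v)$ contains $i(u)$ and so is not a coordinate of $\rho_u$.

Suppose two distinct points belong to both $f_\omega$ and $f_{\omega'}$, and have incomparable scripts under one of the keys. Applying (i) under both keys gives $M(\omega)=M(\omega')$, so $\omega=\omega'$.

Now take three distinct points of $f_\omega$. If two have incomparable scripts, then the only concept containing those two is $f_\omega$, which contains the third. Otherwise the points are $q_u,q_v,q_w$ with $u\prec v\prec w$. Suppose $f_{\omega'}$ contains $q_v$ and $q_w$, with $\omega'\ne\omega$. Their scripts under $\omega'$ must also be comparable. Applying (ii) under both keys shows that $\Lambda_v$ is a list of points of $f_{\omega'}$, and this list includes $q_u$. In neither case is the triple shattered.

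**The adversary.** Choose $\omega$ uniformly before play begins. Set $b_t=0$ for $t\le n_0$, and let the later $b_t$ be independent fair bits.

If $b_t=0$, the round is clean, so $x_t=p_{i_t}$ for a uniform $i_t\in[K]$. If $b_t=1$, the adversary draws a uniform $i_t$ and injects $q_u$, where $u=((i_1,b_1),\dots,(i_t,b_t))$. If some index has repeated, it injects $p_{i_t}$ instead. This strategy uses only $\omega$, the past and the adversary's own coins. The indices, the bits and $\omega$ are mutually independent. As long as the indices are distinct, the label of $x_t$ is $b_t$.

**The current label is hidden.** Fix $t>n_0$. Condition on distinct $i_1,\dots,i_t$ and on $b_1,\dots,b_{t-1}$. We claim that $(x_1,\dots,x_t)$ has the same law for $b_t=0$ as for $b_t=1$.

Fix either value of $b_t$. The scripts of the forged points among $x_1,\dots,x_t$ form a chain, so they include no pair from $E$. Hence every entry of the $t$ displayed $\sigma$-tables has the form $a_{w,e}$ or $a_{w,e}\oplus M(\omega)$, with a different $(w,e)$ for each entry.

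Condition further on $r=(r_Z)_Z$ and on all bits of the strings $a_{w,e}$ below position $j$. This determines all displayed $\sigma$-bits below position $j$, as well as bit $j$ of $M(\omega)$. The displayed $\sigma$-bits at position $j$ are then independent and uniform. By induction on $j$, the displayed $\sigma$-tables are jointly uniform and independent of $r$. This holds for either value of $b_t$.

Let $Z=\{i_1,\dots,i_{t-1}\}$. No earlier point has $Z$ as a coordinate of its $\rho$-table. By induction on the round, $x_1,\dots,x_{t-1}$ are determined by their $\sigma$-tables and the strings $r_{Z'}$ with $Z'\ne Z$, through a function that does not depend on $b_t$. Given those strings and its own $\sigma$-table, the same is true of every part of $x_t$ except its $\rho$-coordinate $Z$.

That coordinate equals $r_Z$ if $b_t=0$. If $b_t=1$, it equals $r_Z\oplus\mathrm{code}(\Lambda)$, where $\Lambda$ lists the earlier forged points. In both cases it is uniform and independent of everything else displayed. This proves the claim.

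**The loss.** Given that $i_1,\dots,i_t$ are distinct, $b_t$ is therefore a fair bit independent of the learner's view. A prediction is wrong with probability $1/2$, and an abstention falls on a clean round with probability $1/2$. The indices are distinct with probability at least $1-N^2/(2K)=1-1/(2N)$. So the expected loss over the last $T$ rounds is at least
$$\frac T2\Big(1-\frac1{2N}\Big)\ge\frac T2-\frac14.$$
Some fixed good key $\omega$ achieves at least this average. Take $P=P_\omega$ and $f=f_\omega$. ∎
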